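# Generic nonexistence of multi-leader Stackelberg–Nash–Cournot equilibria in several markets with discrete or low-dimensional demand shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leaders and Cournot followers with convex costs who supply $d$ linked markets. Inverse demand is affine with a symmetric positive definite slope, and a bounded additive shock is revealed after the leaders commit. If the leaders have identical costs, a pure equilibrium always exists and solves a single stochastic program with equilibrium constraints. Our main result is a generic converse. Suppose that costs are $C^2$, supplies are unconstrained, two leaders' marginal costs differ almost everywhere, and the shock gives positive probability to an affine subspace of dimension at most $d-2$. Then, for an open dense set of cost functions of one follower in the $C^2$ topology, there is no pure equilibrium. For a residual set there is not even a local one, which excludes interior equilibria under nonnegativity constraints. The result covers finite distributions when $d\ge2$ and scalar shocks when $d\ge3$. Near models with quadratic follower costs, under a sign condition on two leaders' interior supplies, every mixed equilibrium generically has atomless total supply.

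*Keywords:* Stackelberg–Nash–Cournot equilibrium; Multi-leader game; Generic nonexistence

*Mathematics Subject Classifications:* 91A65; 90C33; 91B54

## 1. Introduction

Suppose that $M$ firms, the *leaders*, commit to supplies before demand is known. Another $N$ firms, the *followers*, observe these supplies and the demand and then compete in quantities. In equilibrium, each leader maximizes expected profit given the other leaders' supplies and the followers' reaction.

The one-leader problem was studied by Sherali *et al.* [16] and, with finitely many demand scenarios, by De Wolf and Smeers [6]. Xu [17] allowed continuous distributions and treated the problem as a Mathematical Program with Complementarity Constraints (MPCC). He also found an equilibrium for two leaders with affine demand and quadratic costs, and asked whether equilibria exist more generally.

The difficulty is that a leader's profit need not be concave. Sherali [15], DeMiguel and Xu [5] and Julien [9] obtained existence under further hypotheses on the firms and their reactions. In a single Cournot market, concavity is unnecessary when firms have identical convex costs [10,13], although existence can fail with different costs [11]. Armstrong and Vickers [1] obtained existence for identical multiproduct firms from an objective that goes back to Bergstrom and Varian [3]. Examples without equilibrium are known for multi-leader games [12] and congested electricity networks [4,8]. These examples leave open whether nonexistence is exceptional, and which differences between leaders can be tolerated.

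In this article we answer both questions for two or more markets with affine demand. The markets may be locations, products or delivery periods.

* Leaders with $C^2$ convex costs have an equilibrium for all demand intercepts, followers and shocks if and only if their costs agree up to constants (Corollary 4.6).
* If two leaders' marginal costs differ almost everywhere, and the shock charges an affine subspace of codimension two, then nonexistence holds on an open dense set of $C^2$ convex costs of one follower (Theorem 4.5). Both of these statements concern unconstrained supplies.
* Near a model with quadratic follower costs that satisfies a sign condition, generically no mixed equilibrium plays any profile with positive probability (Theorem 5.1). This result allows capacity and nonnegativity constraints on the leaders.

The existence half adapts the argument of [1]; our step is to show that it survives the followers' game. The negative results are the main contribution and are, to our knowledge, new. They rest on one observation. If two supply vectors are not proportional, some direction $k$ has a positive inner product with one and a negative inner product with the other. Curvature of prices along $k$ then enters the two profits with opposite signs, so optimality for both leaders bounds it from both sides. A generic follower violates every such bound. This last step follows the pattern of Banach's category proof of nowhere differentiability [2].

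Section 2 sets up the model and Section 3 treats identical leaders. Section 4 proves the main theorem. Section 5 examines the affine–quadratic model, and Section 6 turns to discretization.

## 2. Mathematical description of the problem

Let $M\ge2$ and $N\ge1$. When total supply is $Z\in\mathbb R^d$, the price vector is
$$p=a+\epsilon-BZ,$$
where $B$ is symmetric positive definite and the random vector $\epsilon$ has compact support. Leader $i$ supplies $x_i$ at cost $C_i(x_i)$, and follower $j$ supplies $q_j$ at cost $c_j(q_j)$. Costs are proper, lower semicontinuous and convex. They may take the value $+\infty$, which encodes constraints. We write
$$X=\sum_i x_i,\qquad Q=\sum_jq_j,\qquad \zeta=B^{-1}(a+\epsilon).$$

**Followers' decision problems.** Follower $j$ maximizes $q_j^Tp-c_j(q_j)$ with $Z=X+Q$. This is a concave problem, with optimality condition
$$p-Bq_j\in\partial c_j(q_j).\tag{1}$$
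For a smooth cost on the nonnegative orthant, (1) is a complementarity problem. Let $*$ denote convex conjugation and define
$$\psi_j=\big(c_j+\tfrac12q^TBq\big)^*,\qquad \Psi(p)=\tfrac12p^TB^{-1}p+\sum_j\psi_j(p),\qquad H=\Psi^*.\tag{2}$$
We call $H$ the *response function* of the followers.

**PROPOSITION 2.1** *For every $X$ and $\epsilon$ the followers have a unique equilibrium, with price $\nabla H(\zeta-X)$. The functions $H-\frac1{2(N+1)}z^TBz$ and $\frac12z^TBz-H$ are convex.*

*Proof* Conjugation exchanges strong convexity and Lipschitz smoothness. Thus $\psi_j$ is differentiable and $\frac12p^TB^{-1}p-\psi_j$ is convex. Condition (1) says that $q_j=\nabla\psi_j(p)$, and the demand equation becomes $\nabla\Psi(p)=\zeta-X$. Since $\Psi$ is strongly convex, the unique solution is $p=\nabla H(\zeta-X)$. The curvature of $\Psi$ lies between $B^{-1}$ and $(N+1)B^{-1}$, which gives the last assertion. ■

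**Leaders' decision problems.** Put
$$U(X)=-\mathrm E\,H(\zeta-X),\qquad P(X)=\nabla U(X)=\mathrm E\,\nabla H(\zeta-X).$$
Then $P$ is the expected price and is $\|B\|$-Lipschitz. The function $U$ is strongly concave with modulus $\lambda=\lambda_{\min}(B)/(N+1)$. At a profile $x=(x_1,\dots,x_M)$, leader $i$ expects the profit
$$f_i(x)=x_i^TP(X)-C_i(x_i).$$

*Definition 2.2* A profile is an *equilibrium* if each $x_i$ maximizes $f_i(\cdot,x_{-i})$. It is a *local equilibrium* if each $x_i$ is a local maximizer.

Let $\mathcal C$ be the set of convex $C^2$ functions on $\mathbb R^d$, with locally uniform convergence of functions and their first two derivatives. This space is completely metrizable. A countable union of nowhere dense sets is *meagre*, and its complement is *residual*. By Baire's theorem, residual sets are dense.

*Assumption 2.3* All $C_i$ and $c_j$ belong to $\mathcal C$.

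Under this assumption $H$ is $C^2$ (Lemma 4.1), and
$$S(X):=-\nabla P(X)=\mathrm E\,\nabla^2H(\zeta-X)\succeq\lambda I.$$
Every local equilibrium is *stationary*, meaning that
$$\nabla C_i(x_i)+S(X)x_i=P(X),\qquad i=1,\dots,M.\tag{3}$$
Multiply (3) by $x_i$, sum, and use the monotonicity of $-P$ and $\nabla C_i$. This gives
$$\lambda|x|^2\le\sum_i x_i^T\big(P(0)-\nabla C_i(0)\big).\tag{4}$$
When $P$ is affine, (3) is a strongly monotone system and has exactly one solution.

*Assumption 2.4* The shock $\epsilon$ gives positive probability to some affine subspace of dimension at most $d-2$.

This holds for every finite distribution if $d\ge2$. If $d\ge3$, it also holds for $\epsilon=tv$, with $v$ fixed and $t$ a bounded scalar of arbitrary distribution. These correspond to the two cases considered in [17].

## 3. An MPCC approach for identical leaders

Suppose that $C_i=C$ for all $i$, and define
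$$\Phi(X)=\tfrac1M X^TP(X)+\big(1-\tfrac1M\big)U(X)-M\,C(X/M).$$

**THEOREM 3.1** *The function $\Phi$ attains its maximum. If $\Phi(X)\ge\max\Phi-\delta$, then no leader can gain more than $\delta$ by deviating from $(X/M,\dots,X/M)$. In particular, an equilibrium exists.*

*Proof* We have $X^TP(X)\le X^TP(0)$, the function $U$ is strongly concave, and $C$ has an affine minorant. Hence $\Phi$ tends to $-\infty$ at infinity. It is upper semicontinuous, so it attains its maximum.

Let $y=X/M$ and $y+h$ lie in the domain of $C$. Concavity of $U$ and convexity of $C$ give
$$U(X+h)-U(X)\ge h^TP(X+h),$$
$$M\,[C(y+h/M)-C(y)]\le C(y+h)-C(y).$$
Consequently
$$\Phi(X+h)-\Phi(X)\ge(y+h)^TP(X+h)-C(y+h)-\big[y^TP(X)-C(y)\big].$$
The right-hand side is the gain from deviating to $y+h$. ■

Note that at the followers' equilibrium
$$H(\zeta-X)=\tfrac12p^TB^{-1}p+\sum_j\big[c_j(q_j)+\tfrac12q_j^TBq_j\big].$$
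Maximizing $\Phi$ is therefore one stochastic program with the constraints (1), of the same type as the one-leader problem in [17].

## 4. A perturbation approach for heterogeneous leaders

Assumption 2.3 is in force throughout this section. We vary $c_1\in\mathcal C$ and, until Corollary 4.6, keep all other data fixed.

### 4.1 *Preliminaries on conjugate functions*

Let $\mathcal L$ consist of the $g\in\mathcal C$ with positive definite Hessian and $g(z)/|z|\to\infty$ as $|z|\to\infty$.

**LEMMA 4.1** *Conjugation maps $\mathcal L$ continuously into itself. Consequently $H$ belongs to $\mathcal L$ and depends continuously on $c_1$.*

*Proof* For $g\in\mathcal L$, the gradient is a $C^1$ diffeomorphism of $\mathbb R^d$ with inverse $\nabla g^*$, and
$$\nabla^2g^*=(\nabla^2g\circ\nabla g^*)^{-1}.$$
Since $g$ is finite, $g^*$ is superlinear. Hence $g^*\in\mathcal L$.

Let $g_m\to g$ in $\mathcal L$, and let $p$ range over a compact set. On a sufficiently large sphere, $g(z)-p^Tz>g(0)+1$ for all such $p$. By convexity, $\nabla g^*(p)$ lies inside this sphere, and so does $\nabla g_m^*(p)$ for large $m$. On the enclosed ball, $g$ is strongly convex and $\nabla g_m\to\nabla g$ uniformly. Thus $\nabla g_m^*\to\nabla g^*$ uniformly in $p$, and the values and Hessians converge as well. The last assertion follows from (2). ■

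The next lemma shows that one follower can produce any small local change in the response function. Let $D_r$ be the open ball of radius $r$ about the origin.

**LEMMA 4.2** *Let $\mathcal O\subset\mathcal C$ be nonempty and open, and let $r>0$. There are $c_1\in\mathcal O$ and $\delta>0$ such that*

(i) *the response function $H$ of $c_1$ is $C^\infty$ on $D_r$;*

(ii) *for every $C^2$ function $\varphi$ with $\|\varphi\|_{C^2(D_{r+1})}<\delta$, some cost in $\mathcal O$ has response function equal to $H+\varphi$ on $D_r$.*

*Proof* Adding a small multiple of $|q|^2$, choose $c_1\in\mathcal O$ with positive definite Hessian. Then $0\prec\nabla^2\psi_1\prec B^{-1}$ everywhere.

Let $\varphi$ be supported in $\overline D_{r+1}$ and small in $C^2$. Then $H+\varphi\in\mathcal L$. Its conjugate $\tilde\Psi$ equals $\Psi$ outside the fixed compact set $\nabla H(\overline D_{r+1})$. By Lemma 4.1, $\tilde\Psi-\Psi\to0$ in $C^2$ as $\varphi\to0$. Therefore, for small $\varphi$, the function
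$$\tilde\psi_1=\psi_1+\tilde\Psi-\Psi$$
belongs to $\mathcal L$ and satisfies $0\prec\nabla^2\tilde\psi_1\prec B^{-1}$. Set $\tilde c_1=\tilde\psi_1^*-\frac12q^TBq$. This cost has positive definite Hessian and response function $H+\varphi$, and it tends to $c_1$ as $\varphi\to0$.

Take a smooth cutoff $\chi$, supported in $D_{r+1}$ and equal to one on $D_r$. Apply the construction to $\chi(H_m-H)$, where $H_m$ is a sufficiently fine mollification of $H$. This gives a cost satisfying (i). A second application, starting from that cost and using $\chi\varphi$, gives (ii). ■

### 4.2 *Properties of stationary profiles*

A *jet* is a pair $(p,S)$ with $p\in\mathbb R^d$ and $S$ symmetric positive definite. Let $y_i(p,S)$ be the unique solution of
$$\nabla C_i(y)+Sy=p.$$
It is a $C^1$ function of the jet. By (3), a stationary profile satisfies $x_i=y_i(P(X),S(X))$. We call $(P(X),S(X))$ the jet of that profile.

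**LEMMA 4.3**

(i) *Let $\mathcal B$ be a $\sigma$-compact set of jets of Lebesgue measure zero. The costs $c_1$ that admit a stationary profile with jet in $\mathcal B$ form a meagre set.*

(ii) *Let $\Pi$ be the orthogonal projection onto a subspace of dimension at least two. For $i\ne l$, the set*
$$\mathcal B_{il}=\{(p,S):\ y_i\ne y_l,\ \ \Pi y_i\text{ and }\Pi y_l\text{ are linearly dependent}\}$$
*is $\sigma$-compact and has measure zero.*

*Proof*

*Part (i)* We may assume that $\mathcal B$ is compact. The total supplies $Y(p,S)=\sum_iy_i(p,S)$ then range over a compact set. By Lemma 4.1, the set of costs in question is closed.

Suppose that it contains a nonempty open set. Apply Lemma 4.2 with $r$ so large that $D_r$ contains $\operatorname{supp}\zeta-Y(\mathcal B)$. Let $P_0,S_0$ correspond to the resulting cost. They are smooth near $Y(\mathcal B)$.

Take $\varphi(z)=b^Tz+\frac12z^TAz$, with $b$ and the symmetric matrix $A$ small. The perturbed model has a stationary profile with some jet $(p,S)\in\mathcal B$. Writing $Y=Y(p,S)$, we obtain
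$$A=S-S_0(Y),\qquad b=p-P_0(Y)-A(\mathrm E\zeta-Y).$$
Thus every small pair $(b,A)$ lies in the image of $\mathcal B$ under one $C^1$ map between spaces of equal dimension. That image has measure zero, a contradiction.

*Part (ii)* The set is the intersection of an open set and a closed set, so it is $\sigma$-compact. Change variables from $(p,S)$ to $(v,S)$, where $v=y_i(p,S)$. This is a $C^1$ diffeomorphism.

Fix $v$ with $\Pi v\ne0$; the other values of $v$ form a null set. The vector $y=y_l$ solves
$$\nabla C_l(y)-\nabla C_i(v)=S(v-y).$$
Differentiation with respect to $S$ gives
$$(\nabla^2C_l(y)+S)\,dy=dS\,(v-y).$$
Where $y\ne v$, the right-hand side ranges over $\mathbb R^d$ as $dS$ ranges over the symmetric matrices. Hence $S\mapsto y$ is a submersion there. The preimage of the proper subspace $\{y:\Pi y\in\mathbb R\,\Pi v\}$ is therefore null. Fubini's theorem completes the proof. ■

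### 4.3 *Leaders on opposite sides of a hyperplane*

We formulate the key step for random profiles, so that it also applies to mixed strategies. Let $\mu$ be a compactly supported probability measure on profiles. We say that leader $i$ is *$\delta$-optimal* under $\mu$ if
$$\int w(x_i)\,\big[f_i(x_i+h,x_{-i})-f_i(x)\big]\,d\mu(x)\le0\tag{5}$$
for all $|h|\le\delta$ and all continuous $w\ge0$. For the point mass at a local equilibrium, this holds for every leader and small $\delta$.

**PROPOSITION 4.4** *Let $k$ be a unit vector such that $k^T\zeta$ has an atom. There is a meagre set $\mathcal M_k\subset\mathcal C$ with the following property. Suppose that $c_1\notin\mathcal M_k$, that leaders $i$ and $l$ are $\delta$-optimal under $\mu$ for some $\delta>0$, and that*
$$k^Tx_i>0>k^Tx_l\quad\text{on the support of }\mu.$$
*Then the total supply $X$ has no atom under $\mu$.*

*Proof* Fix $i$, $l$ and a positive integer $n$. Let $\mathcal A$ be the set of $c_1$ for which some $\mu$ has these three properties:

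* it is supported in $\{|x|\le n,\ k^Tx_i\ge1/n,\ k^Tx_l\le-1/n\}$;
* leaders $i$ and $l$ are $(1/n)$-optimal under it;
* $X$ has an atom of mass at least $1/n$.

The measures live on a fixed compact set, and all three properties pass to weak limits. Hence $\mathcal A$ is closed. It suffices to prove that $\mathcal A$ has empty interior, since we may then let $\mathcal M_k$ be the union over $i,l,n$.

Suppose that $\mathcal A$ contains a nonempty open set. Apply Lemma 4.2 with $r$ so large that $D_r$ contains $\zeta-X-h$ whenever $\zeta$ is in its support, $|x|\le n$ and $|h|\le1$. Let $P_0$ be the resulting expected price, which is smooth on the relevant region.

Let $\rho>0$ be the mass of an atom of $k^T\zeta$, and fix an integer $J\ge2n/\rho$. For $\omega\ge1$, put
$$\varphi_\omega(z)=\frac{\eta}{\omega^2}\sum_{m=1}^J\frac{\cos(m\omega k^Tz)}{m^2}.$$
Fix $\eta>0$ so small that Lemma 4.2(ii) applies for all $\omega\ge1$. Each $\varphi_\omega$ then yields a cost in $\mathcal A$ and a corresponding measure $\mu=\mu_\omega$. On the relevant region the expected price is $P=P_0+P_1$, where
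$$P_1(X)=-\frac\eta\omega\,k\sum_{m=1}^J\frac{\mathrm E\sin\big(m\omega k^T(\zeta-X)\big)}m.$$

Consider leader $i$. The left-hand side of (5) is maximized at $h=0$, so $\int w\,\nabla_{x_i}f_i\,d\mu=0$. We also have the identity
$$\begin{aligned}f_i(x_i+h,x_{-i})-f_i(x)-h^T\nabla_{x_i}f_i(x)
={}&x_i^T\big[P(X+h)-P(X)-\nabla P(X)h\big]\\&+h^T\big[P(X+h)-P(X)\big]\\&-\big[C_i(x_i+h)-C_i(x_i)-h^T\nabla C_i(x_i)\big].\end{aligned}$$
The last two terms are $O(|h|^2)$ uniformly in $\omega$, because $P$ is $\|B\|$-Lipschitz and $C_i$ is $C^2$. The contribution of $P_0$ to the first term is also $O(|h|^2)$.

Choose $w(x_i)=1/|k^Tx_i|\le n$ on the support. We obtain
$$\int\frac{x_i^T\big[P_1(X+h)-P_1(X)-\nabla P_1(X)h\big]}{|k^Tx_i|}\,d\mu\le K|h|^2\tag{6}$$
for $|h|\le1/n$, with $K$ independent of $\omega$. The same inequality holds for leader $l$. Since $P_1$ is a multiple of $k$, and $k^Tx_i$ and $k^Tx_l$ have opposite signs, the two left-hand sides are negatives of each other.

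Draw $x$ from $\mu$ independently of $\zeta$, and define
$$T=\omega k^T(\zeta-X),\qquad \tau_m=\mathrm E\,e^{\mathrm imT},\qquad G(u)=\sum_{m=1}^J\frac{\operatorname{Im}(\tau_me^{-\mathrm imu})}m.$$
Take $\omega\ge2\pi n$ and $h=(u/\omega)k$. The two inequalities (6) give
$$|G(u)-G(0)-uG'(0)|\le\frac{Ku^2}{\eta\omega},\qquad0\le u\le2\pi.$$
Since $G(2\pi)=G(0)$, it follows that $G'(0)=O(1/\omega)$. Hence $G-G(0)=O(1/\omega)$ uniformly on a period. Taking Fourier coefficients, we find that $\tau_m\to0$ as $\omega\to\infty$, for $m=1,\dots,J$.

On the other hand, $T$ has an atom of mass at least $\rho/n$ at some point $t$. The Fejér kernel
$$F(u)=\sum_{|m|<J}\big(1-|m|/J\big)e^{\mathrm imu}$$
is nonnegative and satisfies $F(0)=J$. Therefore
$$2\le\frac{J\rho}n\le\mathrm E\,F(T-t)\le1+2\sum_{m=1}^{J-1}|\tau_m|.$$
This is impossible for large $\omega$. ■

### 4.4 *Nonexistence of equilibria*

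We can now prove the main result.

**THEOREM 4.5** *Let Assumptions 2.3 and 2.4 hold.*

(i) *For $c_1$ in a residual subset of $\mathcal C$, every local equilibrium satisfies $x_1=\dots=x_M$.*

(ii) *Suppose also that $\nabla C_1\ne\nabla C_2$ almost everywhere. Then for $c_1$ in a residual set there is no local equilibrium, and for $c_1$ in an open dense set there is no equilibrium.*

*Proof*

*Part (i)* Let $W$ be the direction space of the affine subspace in Assumption 2.4, and let $V=(B^{-1}W)^\perp$. Then $\dim V\ge2$, and $k^T\zeta$ has an atom for every $k\in V$. Let $\Pi$ be the projection onto $V$.

Remove from $\mathcal C$ the meagre sets that Lemma 4.3 associates with the $\mathcal B_{il}$. Remove also the sets $\mathcal M_k$, for $k$ in a countable dense subset of the unit sphere of $V$.

For a remaining cost, suppose that a local equilibrium has $x_i\ne x_l$. Its jet is not in $\mathcal B_{il}$, so $\Pi x_i$ and $\Pi x_l$ are linearly independent. Hence one of the chosen vectors $k$ satisfies $k^Tx_i>0>k^Tx_l$. The point mass at $x$ now contradicts Proposition 4.4.

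*Part (ii)* By (3), a stationary profile with $x_1=x_2$ has its jet in the closed set
$$\{(p,S):\nabla C_1(y_1(p,S))=\nabla C_2(y_1(p,S))\}.$$
In the coordinates $(y_1,S)$, this set is null by hypothesis. Lemma 4.3(i) and Part (i) prove the first assertion.

If $c_1^m\to c_1$, any corresponding equilibria are bounded by (4), and their accumulation points are equilibria for $c_1$. The set of costs admitting an equilibrium is thus closed. Being meagre, it is nowhere dense by Baire's theorem. ■

Note that two quadratic costs either differ by a constant or satisfy the hypothesis of (ii). For two leaders with quadratic costs, under Assumptions 2.3 and 2.4, the alternative is therefore complete: an equilibrium exists either for every $c_1$ or only for a nowhere dense set. The open set in (ii) contains $C^\infty$ costs, since these are dense in $\mathcal C$.

Note also what happens under the constraints $x_i\ge0$ and $q_j\ge0$. Call an equilibrium *interior* if all supplies are positive in all markets, for every shock in the support. By continuity and compactness, the followers' constraints stay inactive under small deviations. An interior equilibrium is thus a local equilibrium of the unconstrained model, and (ii) excludes it for a residual set of costs.

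**COROLLARY 4.6** *Fix $d\ge2$, $B$, $N$ and $C_1,\dots,C_M\in\mathcal C$. The following are equivalent:*

(i) *the functions $C_i$ agree up to additive constants;*

(ii) *an equilibrium exists for every $a$, all $c_1,\dots,c_N\in\mathcal C$, and every shock with a smooth compactly supported density.*

*Proof* Theorem 3.1 shows that (i) implies (ii). Conversely, suppose after relabelling that $\nabla C_1(v)\ne\nabla C_2(v)$ for some $v$.

Start with $\epsilon=0$ and all $c_j=0$, so that $P(X)=(a-BX)/(N+1)$. Put
$$S=\frac B{N+1},\qquad p=\nabla C_1(v)+Sv,\qquad a=(N+1)p+B\sum_iy_i(p,S).$$
The unique stationary profile is $(y_i(p,S))_i$, and it has $x_1=v\ne x_2$. By (4) and continuity, all stationary profiles have $x_1\ne x_2$ when $c_1$ is near zero. Theorem 4.5(i) supplies such a cost with no equilibrium.

Keep this cost, and take shocks with smooth densities whose supports shrink to zero. If infinitely many of these models had equilibria, (4) would give an accumulation point. It would be an equilibrium for $\epsilon=0$, a contradiction. Hence (ii) fails. ■

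## 5. The affine–quadratic model

We now examine the several-market version of the model solved in [17, Section 6]. Let Assumption 2.3 hold, with quadratic follower costs $\bar c_1,c_2,\dots,c_N$, and confine each leader to a compact convex set $\mathcal X$. Then $P$ is affine and each profit is strictly concave in the leader's own supply. The equilibrium conditions form a strongly monotone variational inequality, so there is a unique equilibrium $x^*$.

**THEOREM 5.1** *Suppose that $x_1^*$ and $x_2^*$ are interior to $\mathcal X$. Suppose also that $k^Tx_1^*>0>k^Tx_2^*$ for a unit vector $k$ such that $k^T\zeta$ has an atom. Then $\bar c_1$ has an open neighbourhood $\mathcal N\subset\mathcal C$ such that*

(i) *for $c_1$ in a residual subset of $\mathcal N$, mixed equilibria exist and each has atomless total supply;*

(ii) *for $c_1$ in an open dense subset of $\mathcal N$, there is no pure equilibrium.*

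*Proof* Mixed equilibria exist because payoffs are continuous and strategy sets are compact [7]. We claim that their supports shrink to $x^*$ as $c_1\to\bar c_1$.

Any weak limit of mixed equilibria is a mixed equilibrium for $\bar c_1$. By strict concavity it is pure, so it is the point mass at $x^*$. Points in the support of leader $i$'s strategy are best responses. Their accumulation points are therefore best responses to $x_{-i}^*$ and equal $x_i^*$. This proves the claim.

Choose $\mathcal N$ so that every mixed equilibrium satisfies $k^Tx_1>0>k^Tx_2$ on its support, with $x_1$ and $x_2$ at distance at least some $\delta>0$ from the boundary of $\mathcal X$. Both leaders then satisfy (5), and Proposition 4.4 proves (i). The costs admitting a pure equilibrium form a closed set that is meagre in $\mathcal N$, which proves (ii). ■

The theorem extends to followers with $q_j\ge0$ if, at $\bar c_1$, their supplies are positive for all feasible leader profiles and all shocks in the support. Indeed, they remain positive for nearby costs.

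As an example, take $d=M=2$, $N=1$, $B=I$ and $\bar c_1=0$. Let $a=(10,10)$ and $\epsilon=(t,t)$, where $t$ has any distribution on $[0,1]$. Let $\mathcal X=[0,4.5]^2$, and give the leaders constant marginal costs $(0,1)$ and $(1,0)$. With $\alpha=10+\mathrm Et$,
$$x_1^*=\tfrac13(\alpha+2,\ \alpha-4),\qquad x_2^*=\tfrac13(\alpha-4,\ \alpha+2).$$
The follower supplies $(a+\epsilon-X)/2>0$, and $k=(1,-1)/\sqrt2$ satisfies the hypotheses. Thus the conclusion holds with all nonnegativity constraints in place, whatever the distribution of the common shock.

Nonexistence does not depend on oscillating costs. One complementarity constraint of an arbitrarily small follower is enough.

**PROPOSITION 5.2** *Let $C_i\in\mathcal C$, and let $x^*$ be the equilibrium of the unconstrained market without followers. Suppose that $k$ is a unit vector, $k^T\zeta$ is almost surely constant, and $k^Tx_1^*>0>k^Tx_2^*$. For every sufficiently large $\gamma$, there are $s\in\{-1,1\}$ and $\beta\in\mathbb R$ with the following property. If the only follower trades the bundle $szB^{-1}k$, with $z\ge0$, at cost $\beta z+\frac12\gamma z^2$, then there is no local equilibrium.*

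*Proof* Put
$$\bar a=a+\mathrm E\epsilon,\qquad \sigma=k^TX^*,\qquad \tau=(\gamma+2k^TB^{-1}k)^{-1},\qquad \beta=s(k^T\zeta-\sigma).$$
The follower chooses $z=\tau\,(s(\sigma-k^TX))_+$, so
$$P(X)=\bar a-BX-\tau sk\,\big(s(\sigma-k^TX)\big)_+.$$
Where the follower is active, the price is $\bar a-BX-\tau k(\sigma-k^TX)$. This affine function does not depend on $s$, and $B-\tau kk^T\succ0$. Let $x^1$ be its unique stationary profile, and choose $s$ so that $s(\sigma-k^TX^1)\le0$.

A local equilibrium with $s(\sigma-k^TX)>0$ would equal $x^1$. One with $s(\sigma-k^TX)<0$ would equal $x^*$. Both are impossible, so any local equilibrium has $k^TX=\sigma$.

Let $g_i$ be leader $i$'s marginal profit at that profile in the market without followers. Directional differentiation gives
$$g_i^Th-\tau s(k^Tx_i)(-sk^Th)_+\le0\qquad\text{for all }h.$$
Adding the inequalities for $h=k$ and $h=-k$ shows that $sk^Tx_i\ge0$ for every $i$. The inequalities also give $|g_i|\le\tau|x_i|$. Strong monotonicity of the system (3) without followers then yields
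$$\lambda_{\min}(B)\,|x-x^*|\le\tau|x|.$$
For small $\tau$, this forces $k^Tx_1>0>k^Tx_2$, a contradiction. ■

## 6. Discretization of the continuous problem

Some condition on the shock is needed in Theorem 4.5, because a full-dimensional smooth density can restore existence. Discretizing that density generically destroys existence again.

**PROPOSITION 6.1** *Let $d\ge2$, and let $\epsilon$ have a compactly supported $C^1$ density. Fix follower costs $\bar c_1,c_2,\dots,c_N\in\mathcal C$. Let $C_i=C_i^0+\frac12\gamma|x_i|^2$, where $C_i^0\in\mathcal C$ and $\nabla C_1^0\ne\nabla C_2^0$ almost everywhere. For sufficiently large $\gamma$, the cost $\bar c_1$ has an open neighbourhood $\mathcal N$ such that*

(i) *an equilibrium exists for every $c_1\in\mathcal N$;*

(ii) *given any sequence of finite distributions replacing that of $\epsilon$, there is a residual subset of $\mathcal N$ on which none of the discretized games has a local equilibrium.*

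*Proof*

*Part (i)* Let $\varrho$ be the density of $\zeta$. Then $S(X)=\int\nabla^2H(z)\varrho(z+X)\,dz$ is $C^1$, and
$$\|\partial_vS\|\le\kappa|v|,\qquad\kappa=\|B\|\int|\nabla\varrho|.$$
The Hessian of $f_i$ in $x_i$ is $-2S(X)-\partial_vS(X)-\nabla^2C_i(x_i)$, with $v=x_i$. It is negative semidefinite on the unit ball if $\gamma\ge\kappa$. The game restricted to unit balls therefore has an equilibrium [14].

If the rivals supply $Y$ in total, monotonicity gives
$$f_i(x_i,x_{-i})-f_i(0,x_{-i})\le x_i^T\big(P(Y)-\nabla C_i^0(0)\big)-\tfrac12\gamma|x_i|^2.$$
For large $\gamma$, the right-hand side is negative whenever $|x_i|>1$, $|Y|\le M-1$ and $c_1$ is near $\bar c_1$. Hence the restricted equilibrium is an equilibrium of the full game.

*Part (ii)* Every finite distribution satisfies Assumption 2.4. Apply Theorem 4.5(ii) to each distribution and intersect the residual sets. ■

Thus the discretization method of [17] cannot in general be extended to heterogeneous leaders in several markets by solving the discretized games exactly. Their solution sets may all be empty while the continuous problem has an equilibrium.

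Our results concern exact equilibria and the $C^2$ topology. They give no lower bound on the gains from deviation and make no claim about finer topologies. They also do not classify heterogeneous leaders in a single market, or shocks spread over exactly $d-1$ dimensions. It would be useful to know whether the codimension two in Assumption 2.4 is optimal.
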